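# The Optimal Accuracy of Balanced Persistent Surveillance with Unknown Event Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot patrols $n$ stations at which events arrive at unknown Poisson rates, and must learn dwell times that equalize the expected numbers of observations. Baykal (2016) bounded the quality of such a policy relative to an oracle, with a success probability that tends to zero as monitoring continues. We determine the best possible bound of this kind. After an initial period, the optimal error at a prescribed confidence is given, up to universal constants, by an explicit formula in the rates, the observation time, and the balance required during learning. An algorithm that needs no prior attains the formula, and no adaptive algorithm beats it, even if it knows every rate within a factor of two. We also find the exact asymptotic constant. When the robot may be unbalanced while it learns, cube-root sampling with safety margins reduces the learning time by a factor of order up to $n^2\log n$ compared with any rule that stays balanced, including Baykal's.

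## 1 Introduction

We study a single robot that travels around a fixed cycle of stations and waits at each to observe transient events. The events at station $i$ form a Poisson process with unknown rate $\lambda_i$. A policy assigns a dwell time to every station. It is perfectly balanced if all stations yield the same expected number of observations, as when a wildlife survey seeks equal footage of common and rare species.

The main theorem of Baykal [1, Theorem 6] asserts that the policy generated in cycle $k$ has balance within a factor $\Delta$ of the optimum, with probability exceeding

$$(1-\epsilon)^{n(k-1)}\Big(1-\frac{\delta^{k-1}\mathrm{Var}(\lambda_i)}{\xi^2}\Big)^n. \tag{1}$$

Here $\epsilon$ and $\delta$ are parameters of the algorithm, and $\xi$ bounds the estimation error. The quantity (1) tends to zero with $k$. The theorem also leaves open how much time a given accuracy requires, and whether another algorithm could be faster.

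This paper answers both questions. Let $\gamma$ be the permitted failure probability, and let $r\in[0,1]$ measure the balance required while learning. Number the stations from slowest to fastest. We show that, after an initial period, the best attainable value of $1-\Delta$ at observation time $T$ has order

$$\frac1{\sqrt T}\left[\frac1n\Big(\sum_{j=1}^n\Big(\frac{\ln(j/\gamma)}{\lambda_j}\Big)^{1/3}\Big)^{3/2}+\Big(r\ln\frac n\gamma\sum_{j=1}^n\frac1{\lambda_j}\Big)^{1/2}\right].$$

The upper and lower bounds (Theorems 5 and 6) have constants independent of $n$, $\lambda$, $\gamma$, $r$ and $T$. Theorem 7 gives the exact limit as $T\to\infty$. For the original algorithm, we also replace (1) by a probability that tends to one doubly exponentially in $k$ (Corollary 2).

## 2 Related Work

Yu, Karaman and Rus [2] introduced the balance objective and solved the monitoring problem for known rates. The work closest to ours is [1], which treats unknown rates by Bayesian updating and takes dwell times inversely proportional to the posterior means. Baykal and coauthors develop this approach in [3], and prove long-run average optimality for time-varying rates in [4]. To our knowledge, these works give neither the optimal accuracy for the balance objective nor a limit that applies to all algorithms.

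Several bandit problems are related. Grant et al. [5] maximize the total number of detected Poisson events. Harada, Ito and Sumita [6] bound the regret for the smallest cumulative utility in repeated allocation. Erraqabi et al. [7] trade reward during learning against final estimation error. The general theory of pure exploration with many correct answers [8, 9] describes sample complexity as the failure probability vanishes, with the instance and accuracy fixed. Our finite-time bounds instead hold at fixed confidence, uniformly in the number of stations.

We borrow several tools. Cube-root allocations minimize sums of standard errors and appear in experimental design [10]. Zhou and Tian [11] split a failure probability unequally among heterogeneous arms. Our margins resemble safety stock in inventory theory. Lemma 1 is a standard martingale bound [12]. Theorem 7 uses a pilot sample in the manner of Stein [13] and an almost-everywhere converse in the manner of Le Cam [14]. What is new here is the characterization of optimal balance, the algorithm attaining it, and the lower bound, which must allow for arbitrary margins and adaptive sampling.

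## 3 Problem Definition

Let $n\ge2$ and $\lambda\in(0,\infty)^n$. After total time $\tau_i$ at station $i$, the robot has seen $N_i=P_i(\lambda_i\tau_i)$ events, where the $P_i$ are independent unit-rate Poisson processes. We call $\lambda_i\tau_i$ the *exposure* of station $i$. Time means observation time, and travel is accounted for by counting cycles.

Write $\bar x$ for the mean of the coordinates of $x$. For nonzero $x\in[0,\infty)^n$, put $\rho(x)=\min_i x_i/\bar x$. The *balance* of a policy $\pi=(t_1,\dots,t_n)$ is

$$\rho_\lambda(\pi):=\rho(\lambda_1t_1,\dots,\lambda_nt_n)=n f_{\rm bal}(\pi),$$

where $f_{\rm bal}$ is the objective of [1, 2]. The oracle attains $\rho_\lambda=1$. Thus $\pi$ is within a factor $\Delta$ of optimal exactly when $\rho_\lambda(\pi)\ge\Delta$.

Let $g(y):=\bar y-\min_i y_i$ for $y\in\mathbb R^n$. We use three elementary facts.

- **(B1)** $\rho$ is scale invariant, and $\rho(x+x')\ge\min\{\rho(x),\rho(x')\}$.
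- **(B2)** Multiplying each coordinate by a factor in $[c,C]$ multiplies $\rho$ by at least $c/C$.
- **(B3)** $|y_i-y_j|\le ng(y)$. For positive $x$, the AM–GM inequality gives $g(\ln x)\le-\ln\rho(x)$.

The factor $\Delta$ printed in [1, Theorem 6] exceeds one when $\xi_i<\lambda_i$, and its proof evaluates the objective at the estimated rates. We therefore read that theorem with the factor that its hypothesis yields through (B2), namely $(1-u)/(1+u)$ with $u=\max_i\xi_i/\lambda_i$. All guarantees below concern the true rates.

A *$T$-rule* is any procedure that observes for total time $T$ and then outputs a policy $\pi$. It may randomize, use event timestamps, and change stations adaptively at no cost. Its balance while learning is $\rho_\lambda(\tau)$, where $\tau$ is its final vector of observation times.

Fix $\gamma\in(0,1/10]$ and $r\in[0,1]$. Define

$$\ell_j:=\ln\frac{8j^2}{\gamma},\qquad L:=\ell_n,\qquad H:=\sum_i\frac1{\lambda_i},\qquad \Gamma:=\frac1{n^2}\min_{j(\cdot)}\Big(\sum_i\Big(\frac{\ell_{j(i)}}{\lambda_i}\Big)^{1/3}\Big)^3.$$

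The minimum is over permutations of $[n]$. By the rearrangement inequality, it is attained by ranking the stations from slowest to fastest. The power mean inequality gives $\Gamma\le HL$. Our error scale is

$$\mathcal E_r(\lambda,T):=\frac{\sqrt\Gamma+\sqrt{rHL}}{\sqrt T}.$$

It is decreasing in each $\lambda_i$ and homogeneous of degree $-1/2$ in $\lambda$.

**Balanced Learning Problem.** Find the smallest $\xi$ for which a $T$-rule can ensure, with probability at least $1-\gamma$, both $\rho_\lambda(\tau)\ge r/2$ and $\rho_\lambda(\pi)\ge1-\xi$.

## 4 Methods

The algorithm takes $r$, $\gamma$ and an initial dwell time $t_0>0$. It uses only event counts, and it fixes the dwell times of each cycle before the cycle starts.

### 4.1 Obtaining Coarse Rate Estimates

The first cycle spends $t_0$ at every station. Each later cycle of this *warm-up* doubles $\tau_i$ at the stations with $N_i<90L$, and passes the others without stopping. The warm-up ends when all counts are at least $90L$.

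### 4.2 Allocating Observation Time

Each subsequent *main cycle* runs until the total observation time reaches the next power of two. Let $D$ be its length. At its start, set $\hat\lambda_i=N_i/\tau_i$ and $\hat H=\sum_i1/\hat\lambda_i$. Let $j(i)$ be the rank of $\hat\lambda_i$ in increasing order, with ties broken by index. Define

$$w_i:=\frac{(\ell_{j(i)}/\hat\lambda_i)^{1/3}}{\sum_h(\ell_{j(h)}/\hat\lambda_h)^{1/3}},\qquad q_i:=\min\Big\{\max\Big\{\hat\lambda_iw_i,\frac1{\hat H}\Big\},\frac1{r\hat H}\Big\},$$

with $1/0=\infty$. The robot executes the dwell times

$$t_i:=\frac{Dq_i}{C\hat\lambda_i},\qquad C:=\sum_h\frac{q_h}{\hat\lambda_h}. \tag{2}$$

The clipping ensures $\rho_{\hat\lambda}(t)\ge r$. Since $q_i\le\hat\lambda_iw_i+1/\hat H$, we have $C\le2$. For $r=1$, (2) reduces to the proportions $t_i\propto1/\hat\lambda_i$ used in [1].

### 4.3 Generating Policies with Safety Margins

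Let $M_i$ be the number of events seen at station $i$ during the cycle. At the end of the cycle, the algorithm generates $\pi^*=(t_1^*,\dots,t_n^*)$, where

$$t_i^*:=\frac{(1+b_i)\,t_i}{\max\{M_i,1\}},\qquad b_i:=2\sqrt{\frac{\ell_{j(i)}}{\hat\lambda_it_i}}. \tag{3}$$

The robot may adopt $\pi^*$ or continue to learn with (2).

The margins $b_i$ exploit an asymmetry of the objective. A shortfall at one station lowers the minimum in full, whereas a surplus enters the mean with weight $1/n$. With margins, the error depends on the average uncertainty of the stations instead of the largest.

## 5 Analysis

We begin with a concentration bound and its consequence for the algorithm of [1]. All proofs are in the Appendix.

**Lemma 1 (Uniform Bound on Counts).** *Let $P$ be a unit-rate Poisson process, $s>0$ and $u\in(0,1)$. Then*

$$\mathbb P\big(\exists v\ge0:\ |P(v)-v|\ge u\max\{v,s\}\big)\le2e^{-u^2s/3}.$$

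**Corollary 2 (Bound for the Original Algorithm).** *Run the algorithm of [1] with Gamma priors of shapes $\alpha_{i,0}\ge1$ and rates $\beta_{i,0}$. Put $s_0=\min_i\lambda_i\beta_{i,0}$ and $e_0=\max_i|\alpha_{i,0}/(\lambda_i\beta_{i,0})-1|$. For every $\lambda$, $k\ge0$ and $u\in(0,1)$, its policy $\pi_{k+1}$ in cycle $k+1$ satisfies*

$$\mathbb P_\lambda\big(\rho_\lambda(\pi_{k+1})\ge1-2u-2e_0\delta^k\big)\ge1-2n\exp\big(-u^2s_0\delta^{-k}/3\big).$$

The next two lemmas show what one cycle of our algorithm achieves, and what no choice of margins can achieve.

**Lemma 3 (Accuracy after One Cycle).** *Suppose that $4/5\le\hat\lambda_i/\lambda_i\le6/5$ for all $i$ at the start of a main cycle, whose length $D$ may be any function of the past. Then $\lambda_it_i\ge D/(3H)$ for all $i$, and $\rho_\lambda(t)\ge2r/3$. If also $D\ge900HL$, then with conditional probability at least $1-\gamma/2$,*

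$$\rho_\lambda(\pi^*)\ge1-10\,\mathcal E_r(\lambda,2D).$$

**Lemma 4 (Limit on Posterior Balance).** *Let $Y_1,\dots,Y_n$ be the logarithms of independent Gamma variables with shapes $1\le\alpha_1\le\dots\le\alpha_n$ and arbitrary scales. If $\mathbb P(g(Y)\le x)\ge1-5\gamma/4$, then*

$$x\ge\frac1{32n}\sum_{j=1}^n\sqrt{\ell_j/\alpha_j}.$$

These lead to our main result and its converse.

**Theorem 5 (Optimal $\Delta$-Bound).** *Let $\lambda$ be arbitrary, and let $T\ge10H(225L+t_0\max_i\lambda_i)$ be a power of two. With probability at least $1-\gamma$, the algorithm of Section 4 completes a main cycle at time $T$, has used at most $2+\log_2(T/t_0)$ cycles, and satisfies all of the following.*

1. *The policy generated at time $T$ has $\rho_\lambda(\pi^*)\ge1-10\,\mathcal E_r(\lambda,T)$.*
2. *The observation times up to $T$ have $\rho_\lambda(\tau)\ge r/2$.*
3. *Every cycle executed from time $T$ onward has balance at least $r\big(1-7\sqrt{HL/T}\big)$.*

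If $T$ is known in advance, we can make it a power of two by choosing the unit of time. Otherwise, using the last completed cycle costs a factor of at most $\sqrt2$ in the error. When $t_0\le1/\max_i\lambda_i$, the threshold on $T$ is of order $HL$.

**Theorem 6 (Matching Lower Bound).** *Let $\lambda$ be arbitrary and $T\ge4HL$. For every $T$-rule, even one designed with knowledge of $\lambda$, there is $\lambda'\in\prod_i[\lambda_i/2,2\lambda_i]$ such that*

$$\mathbb P_{\lambda'}\Big(\rho_{\lambda'}(\tau)\ge\frac r2\ \text{ and }\ \rho_{\lambda'}(\pi)\ge1-\frac{\mathcal E_r(\lambda,T)}{800}\Big)<1-\gamma.$$

On this box, $\mathcal E_r(\lambda',T)$ is within a factor $\sqrt2$ of $\mathcal E_r(\lambda,T)$. So once $T$ exceeds a universal multiple of $HL$, the minimax error in the Balanced Learning Problem is $\Theta(\mathcal E_r(\lambda,T))$ on the box around every $\lambda$.

We conclude by closing the constant gap as $T\to\infty$ through the integers. Call a sequence of $T$-rules *$r$-balanced* if $\mathbb P_\lambda(\rho_\lambda(\tau)\ge r-\eta)\to1$ for all $\lambda$ and all $\eta>0$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For $q\in(0,\infty)^n$ and $b\in\mathbb R^n$, put

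$$\sigma_i^2:=\frac1{q_i}\sum_h\frac{q_h}{\lambda_h},\qquad F(x;q,b,\lambda):=\mathbb P\big(g(b+\sigma Z)\le x\big),$$

where $\sigma Z$ is the coordinatewise product. Define

$$\Psi_r(x;\lambda):=\sup\{F(x;q,b,\lambda):\ \rho(q)\ge r,\ b\in\mathbb R^n\}.$$

**Theorem 7 (Exact Asymptotic Bound).** *Fix $x>0$, and write $p_T(\lambda)=\mathbb P_\lambda(\rho_\lambda(\pi)\ge1-x/\sqrt T)$.*

1. *Some $r$-balanced sequence of rules, each using two cycles, has $\liminf_T p_T(\lambda)\ge\Psi_r(x;\lambda)$ for every $\lambda$.*
2. *Every $r$-balanced sequence has $\liminf_T p_T(\lambda)\le\Psi_r(x;\lambda)$ for Lebesgue-almost every $\lambda$.*
3. *For $r=1$, $\Psi_1(x;\lambda)=\mathbb P\big(\sqrt H\,(\bar Z-\min_iZ_i)\le x\big)$.*

## 6 Results

In this section we compare learning strategies analytically. By Theorems 5 and 6, the time needed to reach $\Delta=1-\xi$ has order $(\Gamma+rHL)/\xi^2$ for small $\xi$. The table gives the order of the coefficient of $\xi^{-2}$.

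| Rates | Balanced learning ($r=1$) | Unrestricted learning ($r=0$) |
|---|---|---|
| $\lambda_j=1$ | $nL$ | $nL$ |
| $\lambda_j=j$ | $L\ln n$ | $L$ |
| $\lambda_j=j^2$ | $L$ | $L/n$ |
| $\lambda_j=j^4$ | $L$ | $\ln(1/\gamma)/n^2$ |

For fixed $\gamma$, the last row shows a saving of order $n^2\ln n$. No larger saving is possible, because $\Gamma\ge H\ell_1/n^2$.

**The original algorithm.** By Corollary 2 and the Borel–Cantelli lemma, the cycles of [1] have balance tending to one almost surely. If its last cycle is shortened proportionally to fit the budget $T$, that algorithm forms a $1$-balanced sequence. It is therefore subject to the limit $\Psi_1$, whose $(1-\gamma)$-quantile has order $\sqrt{HL}$. This is the balanced column of the table.

**The need for margins.** Take $\lambda_j=j^4$ and $b=0$. For any $q$, the variable $g(\sigma Z)$ is at least $\overline{\sigma Z}-\sigma_1Z_1$. The latter is a centered Gaussian with standard deviation at least $(1-1/n)\sigma_1\ge1/2$. Without margins, the limiting error therefore stays bounded away from zero as $n$ grows, however time is allocated.

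**The uncertainty constraint.** In [1], each cycle must shrink every posterior variance by a factor $\delta$ with probability above $1-\epsilon$. A sufficiently large multiple of any positive policy meets this constraint, and scaling preserves balance. Thus $\pi^*$ can be made feasible at no loss.

The main cycles can be lengthened in the same way. The constraint forces $\beta_i+t_i\ge\beta_i/\sqrt\delta$, where $\beta_i$ is the posterior rate parameter. A cycle ending at time $T$ then has $D\ge(1-\sqrt\delta)T$. Under the hypotheses of Lemma 3, its error is at most $10\,\mathcal E_r(\lambda,T)/\sqrt{2(1-\sqrt\delta)}$. Our warm-up does not impose the constraint.

## 7 Conclusion

We have determined how closely a robot with unknown event rates can approach the oracle's balance, up to universal constants in finite time and exactly in the limit. The answer separates the cost of learning, $\Gamma$, from the cost of staying balanced while learning, $rHL$. Our finite-time characterization assumes $\gamma\le1/10$ and a horizon of at least a constant multiple of $HL$. Shorter horizons and time-varying rates are left open.

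## 8 Appendix

### 8.1 Technical Proofs

We repeatedly use $2ne^{-L}=\gamma/(4n)\le\gamma/8$.

#### 8.1.1 Proof of Lemma 1

For $z=\pm u$, the process $X(v)=(1+z)^{P(v)}e^{-zv}$ is a nonnegative martingale with mean one, and

$$\ln X(v)=(P(v)-v)\ln(1+z)-v\,(z-\ln(1+z)).$$

Let $m=\max\{v,s\}$. Both $z\ln(1+z)$ and $z-\ln(1+z)$ are positive. So if $(P(v)-v)/z\ge m$, then

$$\ln X(v)\ge m\,[(1+z)\ln(1+z)-z]\ge su^2/3.$$

By the maximal inequality for nonnegative martingales, this happens for some $v$ with probability at most $e^{-su^2/3}$. Add the bounds for the two signs. □

#### 8.1.2 Proof of Corollary 2

After $k$ cycles, the posterior parameters are $\alpha_{i,k}=\alpha_{i,0}+N_i$ and $\beta_{i,k}=\beta_{i,0}+\tau_i$. The next dwell times are proportional to $\beta_{i,k}/\alpha_{i,k}$.

We first show that $\beta_{i,k}\ge\beta_{i,0}\delta^{-k}$. At a station with current parameters $\alpha,\beta$, the algorithm dwells for at least a time $t>0$ satisfying

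$$\delta\alpha(1+t/\beta)^2-\alpha\ge\lambda^{\rm u}t.$$

This is the branch of its defining equation required in the proof of [1, Lemma 1]. Here $\lambda^{\rm u}$ is the posterior $(1-\epsilon/2)$-quantile, and $\epsilon<1/2$.

Since $\alpha\ge1$, the posterior is log-concave, so it has mass at least $1/e>\epsilon/2$ above its mean [15]. Hence $\lambda^{\rm u}\ge\alpha/\beta$. The display then gives $1+t/\beta\ge1/\delta$, which proves the claim.

With $v=\lambda_i\tau_i$, it follows that $\lambda_i\beta_{i,k}\ge\max\{v,s_0\delta^{-k}\}$. By Lemma 1, with the stated probability, every station satisfies

$$\Big|\frac{\alpha_{i,k}}{\lambda_i\beta_{i,k}}-1\Big|\le\frac{|P_i(v)-v|+|\alpha_{i,0}-\lambda_i\beta_{i,0}|}{\lambda_i\beta_{i,k}}\le u+e_0\delta^k=:\eta.$$

If $\eta<1$, then (B2) gives balance at least $(1-\eta)/(1+\eta)\ge1-2\eta$. Otherwise the bound is trivial. □

#### 8.1.3 Proof of Lemma 3

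Put $\mu_i=\lambda_it_i$. From $C\le2$, $q_i\ge1/\hat H$ and $\hat H\le5H/4$, we get

$$\mu_i\ge\frac56\cdot\frac D{2\hat H}\ge\frac D{3H}.$$

The bound $\rho_\lambda(t)\ge2r/3$ follows from $\rho_{\hat\lambda}(t)\ge r$ and (B2).

Now let $D\ge900HL$, and put $u_i=\sqrt{3\ell_{j(i)}/\mu_i}$. Then $u_i\le1/10$. Also $u_i\le b_i$, because $\hat\lambda_it_i\le6\mu_i/5$.

Given the past, $M_i$ is Poisson with mean $\mu_i$. By Lemma 1, the inequalities $|M_i-\mu_i|<u_i\mu_i$ all hold except with probability at most

$$2\sum_je^{-\ell_j}\le\frac{\pi^2\gamma}{24}<\frac\gamma2.$$

When they hold, every $M_i$ is positive, and

$$1\le\frac{1+b_i}{1+u_i}\le\lambda_it_i^*\le\frac{1+b_i}{1-u_i}\le1+\frac{20}9b_i.$$

Consequently $\rho_\lambda(\pi^*)\ge1-\frac{20}9\bar b$.

By (2), $\hat\lambda_it_i\ge\frac D2\min\{\hat\lambda_iw_i,1/(r\hat H)\}$. Therefore

$$b_i\le\frac4{\sqrt{2D}}\Big(\sqrt{\frac{\ell_{j(i)}}{\hat\lambda_iw_i}}+\sqrt{r\hat HL}\Big).$$

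By the definition of $w$, the first square root in parentheses has average $\sqrt{\Gamma(\hat\lambda)}$ over $i$. Thus

$$\bar b\le4\,\mathcal E_r(\hat\lambda,2D)\le2\sqrt5\,\mathcal E_r(\lambda,2D).$$

The result follows because $40\sqrt5/9<10$. □

#### 8.1.4 Proof of Lemma 4

Let $m_i$ be the median of $Y_i$, and put $W=nx$.

*Step 1: a quantile bound.* We claim that

$$p:=\mathbb P(Y_i\le y)\le0.36\quad\Longrightarrow\quad m_i-y\ge\frac14\sqrt{\frac{\ln(1/p)}{\alpha_i}}. \tag{4}$$

The scale plays no role, so let $G$ be Gamma with shape $\alpha=\alpha_i$ and scale one. By Stirling's bounds, $U=\sqrt\alpha\ln(G/\alpha)$ has density

$$\frac{\theta_\alpha}{\sqrt{2\pi}}\exp\Big(-\alpha\Big(e^{u/\sqrt\alpha}-1-\frac u{\sqrt\alpha}\Big)\Big),\qquad e^{-1/(12\alpha)}\le\theta_\alpha\le1. \tag{5}$$

This density is at most $1/\sqrt{2\pi}$ everywhere. For $u\le0$, it is at least $e^{-1/12}e^{-u^2/2}/\sqrt{2\pi}$. Using $(v+s)^2/2\le v^2+s^2$ and integrating over $s\ge0$, we obtain, for $v\ge0$,

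$$\mathbb P(U\le-v)\ge\frac{e^{-1/12}}{2\sqrt2}e^{-v^2}\ge e^{-1.13-v^2}.$$

The median of $G$ lies in $(\alpha-1/3,\alpha)$ [16], so the median of $U$ lies in $(-0.41,0)$. Put $z=\sqrt\alpha\,(m_i-y)$. The upper bound on the density gives $z\ge0.14\sqrt{2\pi}>0.35$. Hence

$$\ln(1/p)\le1.13+(z+0.41)^2\le16z^2,$$

which is (4).

*Step 2: the first term.* By (B3), $g(Y)\le x$ implies $|Y_1-Y_2|\le W$. Conditioning on $Y_2$ shows that some interval of length $2W$ contains $Y_1$ with probability at least $1-5\gamma/4$. This interval contains $m_1$, and $Y_1$ has mass at most $5\gamma/4$ to its left. By (4),

$$2W\ge\frac14\sqrt{\frac{\ln(4/(5\gamma))}{\alpha_1}}.$$

For $\gamma\le1/10$ we have $\ell_1\le\frac94\ln(4/(5\gamma))$. Therefore

$$\sqrt{\ell_1/\alpha_1}\le12W. \tag{6}$$

*Step 3: the other terms.* Choose $y$ with $\mathbb P(\min_iY_i\le y)=3\gamma$. Put $p_i=\mathbb P(Y_i\le y)$ and $d_i=m_i-y$. Independence gives

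$$\sum_ip_i\le-\ln(1-3\gamma)\le3.6\gamma\le0.36.$$

So (4) applies to every $i$, and $d_i>0$.

Condition on $h$ being the least index with $Y_h\le y$. The other coordinates remain independent. Those before $h$ are conditioned to exceed $y$, and those after $h$ keep their laws. Thus the events $\{Y_i\ge m_i\}$, $i\ne h$, are independent and each has probability at least $1/2$. Moreover,

$$ng(Y)\ge\sum_{i\ne h}d_i\mathbf 1\{Y_i\ge m_i\}.$$

By comparison with fair coins and symmetry, the right side is at least $\frac12\sum_{i\ne h}d_i$ with conditional probability at least $1/2$.

Let $d^*=\min_h\sum_{i\ne h}d_i$. We have shown that $\mathbb P(ng(Y)\ge d^*/2)\ge3\gamma/2>5\gamma/4$. The hypothesis then forces $W\ge d^*/2$.

Fix $h$, and order the other indices by decreasing $p_i$. The $k$-th has $p_i\le3.6\gamma/k$. Put $a_k=\ln(k/(3.6\gamma))$, which exceeds one. Then

$$\ell_{k+1}\le\ln(32k^2/\gamma)\le2a_k+\ln42\le6a_k.$$

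By (4), the $k$-th index has $d_i\ge\sqrt{\ell_{k+1}/\alpha_i}/(4\sqrt6)$. The sum of these bounds is smallest when the shapes appear in increasing order. The $k$-th smallest shape among the indices other than $h$ is at most $\alpha_{k+1}$. Hence

$$\sum_{j\ge2}\sqrt{\ell_j/\alpha_j}\le4\sqrt6\,d^*\le20W.$$

Adding (6) completes the proof. □

#### 8.1.5 Proof of Theorem 5

Put $V=225L+t_0\max_i\lambda_i$, so that $T\ge10HV$. Let $A$ be the event that

$$|P_i(v)-v|<\tfrac15\max\{v,75L\}\quad\text{for all } i \text{ and all } v\ge0.$$

By Lemma 1, $A$ fails with probability at most $\gamma/8$.

On $A$, a count of at least $90L$ implies exposure above $75L$. Hence $\hat\lambda_i/\lambda_i\in[4/5,6/5]$ at the start of every main cycle. A count below $90L$ implies exposure below $112.5L$. So each warm-up exposure is at most $V$, and the warm-up lasts at most $HV\le T/10$. In particular, $[T/2,T]$ is a main cycle, and its length exceeds $900HL$.

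A warm-up of $k$ cycles lasts at least $2^{k-1}t_0$. At most $1+\log_2(T/(2^{k-1}t_0))$ main cycles follow by time $T$. This gives the bound on the number of cycles.

*Part 1.* Consider the event that a main cycle starts at $T/2$ with all ratios $\hat\lambda_i/\lambda_i$ in $[4/5,6/5]$. It is determined by the past and contains $A$. Applying Lemma 3 on this event, with $D=T/2$, proves part 1 at an additional failure probability of at most $\gamma/2$.

*Part 2.* Assume $r>0$ and work on $A$. The main cycles up to $T$ last at least $9HV$ in total. By Lemma 3 and (B1), their combined exposure vector has minimum $m\ge3V$ and mean at most $3m/(2r)$. The warm-up adds at most $V\le m/3$ to each coordinate. Therefore

$$\rho_\lambda(\tau)\ge\frac m{3m/(2r)+m/3}\ge\frac r2.$$

*Part 3.* On $A$, the main cycles up to $T$ last at least $9T/10$. Every exposure from time $T$ onward is thus at least $s=3T/(10H)$. Apply Lemma 1 with this $s$ and $u=\sqrt{10HL/T}<1$. Outside a further event of probability $\gamma/8$, all estimates from time $T$ onward have relative error below $u$. By (B2), the corresponding cycles have balance at least $r(1-2u)\ge r(1-7\sqrt{HL/T})$.

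The total failure probability is at most $\gamma/8+\gamma/2+\gamma/8<\gamma$. □

#### 8.1.6 Proof of Theorem 6

Write $\mathcal E=\mathcal E_r(\lambda,T)$, and note that $\mathcal E\le2\sqrt{HL/T}\le1$. Suppose that some rule achieves the stated event with probability at least $1-\gamma$ throughout the box.

Draw the true rates $\Lambda_i$ independently from Gamma distributions with shape $6L$ and mean $\lambda_i$. The Chernoff bound gives

$$\mathbb P(\Lambda_i\notin[\lambda_i/2,2\lambda_i])\le e^{-6L(\ln2-1/2)}+e^{-6L(1-\ln2)}\le2e^{-L}.$$

Thus $\Lambda$ lies outside the box with probability at most $\gamma/8$. By Lemma 1 with $u=1/2$ and $s=12L$, except with probability $\gamma/8$ we also have $P_i(v)\le3v/2+6L$ for all $i$ and $v$.

Put $\alpha_i=6L+N_i$ and $\tau_i'=\tau_i+4L/\lambda_i$. Call the observed history, including the rule's randomization, *regular* if

$$\alpha_i\le3\lambda_i\tau_i'\ \text{ for all } i,\qquad \rho_\lambda(\tau')\ge r/8.$$

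Outside the two exceptional events, the first condition holds. There, the second follows from $\rho_\Lambda(\tau)\ge r/2$ by (B2) and (B1). So with probability at least $1-5\gamma/4$, the history is regular and $\rho_\Lambda(\pi)\ge1-\mathcal E/800$. We may therefore fix a regular history under which this last inequality has posterior probability at least $1-5\gamma/4$. Its output $\pi=(t_i)$ must have positive entries.

For any adaptive rule, the likelihood of a history is proportional to $\prod_i\Lambda_i^{N_i}e^{-\Lambda_i\tau_i}$. Under the posterior, the $\Lambda_i$ are thus independent Gamma variables with shapes $\alpha_i$. Let $j(i)$ be the rank of $\alpha_i$ in increasing order. Applying (B3) and Lemma 4 to $Y_i=\ln(\Lambda_it_i)$ gives

$$S:=\frac1n\sum_i\sqrt{\frac{\ell_{j(i)}}{\alpha_i}}\le-32\ln\Big(1-\frac{\mathcal E}{800}\Big)\le\frac{32}{799}\,\mathcal E. \tag{7}$$

We bound $S$ from below in two ways, using Hölder's inequality in the form

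$$\sum_i\sqrt{a_i/x_i}\ge\Big(\sum_ia_i^{1/3}\Big)^{3/2}\Big(\sum_ix_i\Big)^{-1/2}. \tag{8}$$

First, $\sum_i\tau_i'=T+4HL\le2T$. Regularity and (8), with $a_i=\ell_{j(i)}/\lambda_i$ and $x_i=3\tau_i'$, give

$$S\ge\sqrt{\Gamma/(6T)}.$$

Second, suppose $r>0$. Since $\min_i\lambda_i\tau_i'\le2T/H$, regularity gives $\bar\alpha\le48T/(rH)$. Since $\ell_j+\ell_{n+1-j}\ge L$, the average of the $\ell_j^{1/3}$ is at least $L^{1/3}/2$. Now (8), with $a_i=\ell_{j(i)}$ and $x_i=\alpha_i$, gives

$$S\ge\sqrt{L/(8\bar\alpha)}\ge\sqrt{rHL/(384T)}.$$

The final bound also holds trivially for $r=0$.

Together these give $\mathcal E\le(\sqrt6+\sqrt{384})S\le23S$. This contradicts (7), because $23\cdot32<799$. □

#### 8.1.7 Proof of Theorem 7

The function $F$ is positive and continuous in $(q,b,\lambda)$. Hence $\Psi_r(x;\cdot)$ is positive and lower semicontinuous. Adding a constant to all coordinates of $b$ does not change $F$.

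We also need a consequence of (B3). If $Y$ has independent coordinates, one of which has density at most $\kappa$, then

$$\mathbb P(g(Y)\le x)\le2nx\kappa. \tag{9}$$

*Part 1.* Let $T>n^2$. In the first cycle, dwell $\sqrt T$ at each station and set $\hat\lambda_i=(N_i+1)/\sqrt T$. From a fixed countable dense subset of $\{(q,b):\rho(q)\ge r,\ \bar b=0\}$, take the first pair with

$$F(x;q,b,\hat\lambda)\ge\Psi_r(x;\hat\lambda)-1/T.$$

Let $w_i\propto q_i/\hat\lambda_i$ with $\sum_iw_i=1$. In the second cycle, dwell $t_i=w_i(T-n\sqrt T)$ and record the counts $M_i$. Output

$$t_i^*=e^{b_i/\sqrt T}\,\frac{t_i}{M_i+1}.$$

Since $\hat\lambda\to\lambda$ in probability, it suffices to argue conditionally on the first cycle, along any deterministic sequence $\hat\lambda\to\lambda$. Lower semicontinuity gives

$$\liminf F(x;q,b,\hat\lambda)\ge\Psi_r(x;\lambda)>0.$$

By (9), the variances $1/(\hat\lambda_iw_i)$ are bounded, so the $w_i$ stay away from zero. The vector $b$ is bounded too. Otherwise some difference $b_i-b_j$ would diverge along a subsequence, and $F$ would tend to zero by (B3).

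Every subsequence thus has a further one along which $(w,b)$ converges. Along it, the Poisson central limit theorem gives

$$\big(\sqrt T(\lambda_it_i^*-1)\big)_i\Rightarrow b+\sigma Z,$$

where $b$ and $\sigma_i=(\lambda_iw_i)^{-1/2}$ take their limiting values. It follows that $\sqrt T(1-\rho_\lambda(\pi^*))\Rightarrow g(b+\sigma Z)$. The limit has no atoms, since $g$ is a maximum of finitely many nonzero linear forms. So the conditional success probability and $F(x;q,b,\hat\lambda)$ have the same limit, which proves the bound.

Finally, $\tau/T-w\to0$ and $\rho_{\hat\lambda}(w)\ge r$. Hence the rules are $r$-balanced.

*Part 2.* Put $f(\lambda)=\liminf_Tp_T(\lambda)-\Psi_r(x;\lambda)$, a bounded measurable function. Fix $a\ge1$ and $c\in(0,\infty)^n$. Draw independent Gamma rates $\Lambda_i$ with shape $a$ and means $c_i$.

Let $\alpha_i=a+N_i$ and $x_T=-\sqrt T\ln(1-x/\sqrt T)$, so that $x_T\to x$. By conjugacy and (B3), the posterior success probability is at most

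$$R_T:=\sup_b\ \mathbb P_U\Big(g\big(b+(\sqrt{T/\alpha_i}\,U_i)_i\big)\le x_T\Big),$$

where the $U_i$ are independent and have the densities (5) with shapes $\alpha_i$.

We claim that $(R_T-\Psi_r(x;\Lambda))_+\to0$ in probability. Every subsequence has a further one along which, almost surely,

$$(r-\rho_\Lambda(\tau))_+\to0\qquad\text{and}\qquad(N_i-\Lambda_i\tau_i)/T\to0\ \text{ for all } i.$$

The first limit uses that the rules are $r$-balanced. The second uses the strong law in the form $\sup_{v\le\Lambda_iT}|P_i(v)-v|/T\to0$.

Fix such an outcome, and consider any further subsequence on which $\tau/T\to w$. Then $\rho_\Lambda(w)\ge r$ and $\alpha_i/T\to\Lambda_iw_i$. There are two cases.

- If some $w_i=0$, then (5) and (9) give $R_T\le2nx_T\sqrt{\alpha_i/(2\pi T)}\to0$.
- Otherwise all $\alpha_i\to\infty$, and the densities (5) converge pointwise to the standard normal density. By Scheffé's lemma, $\big((x/x_T)\sqrt{T/\alpha_i}\,U_i\big)_i$ converges in total variation to $\sigma Z$, with $\sigma$ defined by the rates $\Lambda$ and $q_i=\Lambda_iw_i$. Since $g$ is positively homogeneous, $\limsup R_T\le\sup_bF(x;q,b,\Lambda)\le\Psi_r(x;\Lambda)$.

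This proves the claim. Bounded convergence now gives $\limsup_T\mathbb E\,p_T(\Lambda)\le\mathbb E\,\Psi_r(x;\Lambda)$, and Fatou's lemma gives $\mathbb Ef(\Lambda)\le0$.

In logarithmic coordinates, the map $c\mapsto\mathbb Ef(\Lambda)$ is the convolution of $f$ with a probability density that concentrates at zero as $a\to\infty$. These convolutions are nonpositive and converge to $f$ locally in $L^1$. Hence $f\le0$ almost everywhere.

*Part 3.* The condition $\rho(q)=1$ forces $q$ to be constant, so $\sigma_i=\sqrt H$ for all $i$. The set $\{g\le x\}$ is convex and invariant under permutations of coordinates. Marginals of log-concave functions are log-concave [17], so $F$ is a log-concave, permutation-invariant function of $b$. Averaging $b$ over all permutations therefore cannot decrease $F$. The average is a constant vector, which is equivalent to $b=0$. □
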